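# Texture2Control: Minimax Rates for Low-Resource Controllable Generation

Claude

*Autonomous unpublished manuscript*

## Abstract

Controllable generators are trained on data–text pairs, which in many domains are far scarcer than raw data. A common remedy is to learn the marginal distribution from unlabeled data and to preserve it during finetuning. We determine how many labels this can save in a nonparametric model with full-dimensional data and an unknown prompt distribution. The generator has smoothness $s$ and output dimension $d$. The prompt has dimension $k<d$ and a generic density of smoothness $\alpha$. There is a sharp transition at $s=\alpha+1$. At or below it, the label complexity is that of $d$-dimensional regression, however many unlabeled samples are available. Above it, unlabeled samples alone recover the attributes that the prompt describes, up to reparametrization, and the label complexity falls to that of $k$-dimensional regression. We obtain the minimax rate in both sample sizes, up to logarithms, for all $k<d$ and for both exact and noisy labels.

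## 1 Introduction

A controllable generator must learn what the data look like and which of their attributes a prompt refers to. Unlabeled samples clearly help with the first task. Whether they help with the second is the main statistical question in low-resource generation.

Text2Data (Wang et al. 2025) starts from the identity $p(x)=\int p(x\mid c)\,p(c)\,dc$. It learns the left side without labels, then finetunes on a few pairs under a constraint that protects the marginal fit. Its generalization bound justifies the empirical constraint. However, the bound on the conditional loss depends on the complexity of the whole parameter set and does not improve with the number of unlabeled samples.

There is a basic obstacle to any improvement. Composing a generator with a map that preserves the latent distribution leaves the marginal unchanged, but it can mix the prompt with the noise. An unknown prompt distribution adds further ambiguity.

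We show that this obstacle disappears when the generator is more than one derivative smoother than the prompt density. The data density is then irregular across the level sets of the attributes and smoother along them. Our estimator uses this texture in two stages. **(1) Attribute recovery from unlabeled data.** Aligning the texture across the data space recovers the level sets. **(2) Calibration on labeled data.** A $k$-dimensional regression assigns a prompt to each level set, and the marginal identity then determines the conditional distributions. The contributions are the following.

- We prove that the attributes can be recovered from the data marginal alone if and only if $s>\alpha+1$, and we find the minimax rate of recovery.
- We find the minimax rate of conditional generation for every combination of labeled and unlabeled sample sizes.
- We identify a regime in which the optimal estimator aligns a texture too faint to be estimated. The lower bound matches there too.

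## 2 Related works

### 2.1 Theory of conditional generation

Fu et al. (2024) and Tang, Lin, and Yang (2025) give rates for supervised conditional diffusion models. The Wasserstein rate $N^{-s/(2s+d-2)}$ for unconditional generation, which is one term of our rate, appears in Niles-Weed and Berthet (2022) and Stéphanovitch, Aamari, and Levrard (2024).

The closest results are semi-supervised. Su et al. (2026) treat finitely many labels. They assume that the excess marginal loss controls the excess conditional loss, and leave minimax lower bounds open. Liu, Jiao, and Huang (2026) prove upper and lower bounds using a low-dimensional sufficient representation. Chong and Feng (2026) exploit low intrinsic dimension of the data. Here the data density is bounded above and below on the whole space, and we determine when, and at what cost, the marginal itself reveals a sufficient representation.

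### 2.2 Low-resource learning and identifiability

Unlabeled data improve rates only under a link between marginal and conditional, such as clustering (Singh, Nowak, and Zhu 2008; see also Göpfert et al. 2019). Schölkopf et al. (2012) propose that a link should exist when the label causes the data. Janzing and Schölkopf (2015) prove a version for monotone maps in one dimension. Our results give this proposal a sharp multivariate form.

Nonlinear latent models are not identifiable in general (Hyvärinen and Pajunen 1999). Positive results use paired views (von Kügelgen et al. 2021), piecewise affine decoders (Kivva et al. 2022), or generic absence of isometric symmetries (Syrota et al. 2026). Closest in spirit, Barin-Pacela et al. (2024) identify quantized factors from discontinuities of the latent density.

Our refinement step adapts the image registration idea of Lucas and Kanade (1981). Our roughness condition is a directional analogue of the self-similarity condition of Giné and Nickl (2010). The main lower bound compares two mixtures piece by piece, in the manner of Robins et al. (2009).

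## 3 Problem formulation

Let $\mathbb T^j=\mathbb R^j/\mathbb Z^j$, with distance written $|x-x'|$. Fix integers $1\le k<d$ and non-integers $s>1$ and $\alpha>0$. The prompt $C\in\mathbb T^k$ has an unknown density $p$. The noise $U$ is independent of $C$ and uniform on $\mathbb T^{d-k}$. The data are
$$X=G(C,U).$$
The unknown $G$ belongs to the class $\mathcal G$ of diffeomorphisms of $\mathbb T^d$ for which $DG$ and $D(G^{-1})$ have Hölder $C^{s-1}$ norm at most $L$. The first $k$ coordinates of $G^{-1}$ form the *attribute map* $\varphi$, so that $C=\varphi(X)$. This models a description that lists $k$ properties of a molecule or a time series. We write $\hat\varphi$ and $\varphi'$ for the attribute maps of $\hat G$ and $G'$.

We observe independent samples $X_1,\dots,X_N$. The first $n\le N$ carry labels $Y_i=C_i+\sigma\epsilon_i \bmod 1$, where the $\epsilon_i$ are independent standard Gaussian vectors and $\sigma\ge0$ is fixed.

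A conditional generator is a Markov kernel $\mathsf Q$. With $\hat X\sim\mathsf Q(\cdot\mid C)$, its loss is
$$\mathcal L(\mathsf Q)=W_1\big(\operatorname{law}(C,\hat X),\operatorname{law}(C,X)\big).$$
Up to constants, this equals $\mathbb E|\varphi(\hat X)-C|+W_1(\operatorname{law}\hat X,\operatorname{law}X)$. These two terms measure controllability and generation quality.

Without labels, the prompt can be recovered only up to reparametrization. For $\hat G\in\mathcal G$ we therefore also use
$$\operatorname{err}(\hat G)=\sup_{c,u,u'}\big|\varphi(\hat G(c,u))-\varphi(\hat G(c,u'))\big|,$$
which measures how much the learned noise coordinates change the true attributes.

Constants in $\lesssim$ and $O(\cdot)$ depend only on the fixed parameters of the model. All $o(\cdot)$ terms are uniform over the model.

## 4 Methods

### 4.1 Recovering attributes from unlabeled data

We begin with the heuristic behind the rate. The density of $X$ is $p(\varphi(x))$ times a Jacobian in $C^{s-1}$. A smooth perturbation can move the level sets of $\varphi$ by $\delta$ inside a cell of width $h=\delta^{1/s}$.

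At a scale $\ell\ge\delta$, the texture of $p$ has amplitude $\ell^\alpha$, so the perturbation changes it by $\delta\ell^{\alpha-1}$. The Jacobian can absorb a change of size $\ell^{s-1}$. The informative scales are thus $\delta\lesssim\ell\ll\delta^{1/(s-\alpha)}$, and they exist when $s>\alpha+1$.

The information at scale $\ell$ is
$$Nh^d\delta^2\ell^{2\alpha-2}\cdot\min\{1,N\ell^{k+2\alpha}\},\tag{1}$$
where the last factor is the cost of not knowing $p$. Setting $\ell=\delta^\beta$ leads to the exponents
$$\theta_1(\beta)=\frac ds+2+2(\alpha-1)\beta,\qquad \theta_2(\beta)=\frac d{2s}+1+\Big(2\alpha-1+\frac k2\Big)\beta,$$
$$\theta=\min_{1/(s-\alpha)\le\beta\le1}\max\{\theta_1(\beta),\theta_2(\beta)\}.\tag{2}$$
Let $\beta^*$ attain this minimum.

### 4.2 Estimator on empirical samples

Let $S_t$ be the Fourier multiplier with symbol $\varsigma(t\,\cdot)$, where $\varsigma$ is smooth and radial, equals one on the unit ball, and vanishes outside the ball of radius two.

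Suppose that $s>\alpha+1$ and $\operatorname{err}(\hat G)\le\delta$. Put $\lambda=\log(1/\delta)$ and $h=\delta^{1/s}/\lambda$. Let $\ell$ be the point of $[\lambda\delta,\ \delta^{1/(s-\alpha)}/\lambda]$ nearest to $\delta^{\beta^*}$. For a large constant $A$, let
$$K=S_{\ell/A}-S_{A\ell},$$
acting on the variable $c$ of $z=(c,u)$.

Encode fresh data as $Z=\hat G^{-1}(X)$, with first $k$ coordinates $Z^c$. Take three blocks, each of size
$$N_\delta=\Big\lceil\lambda\big(h^{-d}\delta^{-2}\ell^{2-2\alpha}+h^{-d/2}\delta^{-1}\ell^{1-2\alpha-k/2}\big)\Big\rceil\le\delta^{-\theta}\lambda^{O(1)}.\tag{3}$$
Let $\mathbb E_i$ average over block $i$, and let $\hat y_i$ be $K$ applied to the empirical law of $Z^c$ in that block.

For $z_0=(c_0,u_0)$, define the window $\omega(z)=h^{-d}\omega_0((z-z_0)/h)$. Here $\omega_0$ is a smooth probability density, positive exactly on the open unit ball. Put $\bar\omega(c)=\int\omega(c,u)\,du$. Let $P(z)$ list the monomials of degree at most $\lfloor s-1\rfloor$ in $(z-z_0)/h$. Compute
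$$\hat J(z)=P(z)^\top\Big(\mathbb E_1\!\int(\omega PP^\top)(Z^c,u)\,du\Big)^{-1}\mathbb E_1[(\omega P)(Z)],$$
$$\hat T(z_0)=\mathbb E_2\Big[\frac{\omega(Z)}{\hat J(Z)}(K\nabla\hat y_3)(Z^c)\Big],\qquad \hat\Gamma=\int\bar\omega\,\nabla\hat y_2\nabla\hat y_3^\top dc,$$
$$\hat w(z_0)=\hat\Gamma^{-1}\big(\hat T(c_0,u_0)-\hat T(c_0,0)\big).\tag{4}$$
Set $\hat w(z_0)=0$ if this is undefined. The vector $\hat w(z_0)$ estimates the shift of the texture between two windows.

**Algorithm 1.** Set aside $\lfloor n/2\rfloor$ labeled pairs for Step 3.

1. Fit the model to the empirical law of half the other samples by minimum $W_1$ distance. Call the fitted generator $\hat G$, and set $\delta$ to a small constant $\delta_0$.
2. While enough fresh samples remain, do the following.
   - On a grid of mesh $\delta^2$, let $\hat w$ be the coordinatewise median of $O(\log N)$ independent copies of (4).
   - Minimize $\max_z|\chi'(\varphi'(\hat G(z)))-(c+\hat w(z))|$ over $G'\in\mathcal G$ and $L_1$-Lipschitz maps $\chi':\mathbb T^k\to\mathbb T^k$. The maximum is over the grid, and $L_1$ is a large constant.
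   - Replace $\hat G$ by $G'$ and halve $\delta$.
3. Regress $Y$ on $\hat\varphi(X)$ or on $X$, whichever has the smaller error bound. This gives an estimate $\tilde\varphi$ of $\varphi$.
4. With $t=N^{-1/(2s+d-2)}$, output the $G'\in\mathcal G$ minimizing
$$\|\varphi'-\tilde\varphi\|_\infty+\sup_{\operatorname{Lip}(f)\le1}\Big|\frac1N\sum_{i\le N}\Big[S_tf(X_i)-\int S_tf\big(G'(\tilde\varphi(X_i),u)\big)du\Big]\Big|.\tag{5}$$

The second term of (5) enforces the marginal identity. If $s\le\alpha+1$, we skip Steps 1–2 and regress on $X$. Near-minimizers in countable dense sets may be used to ensure measurability.

### 4.3 Minimax bounds of low-resource generation

We first define the prompt class. Let $\Delta_vf=f(\cdot+v)-f$ and $m=\lceil\alpha\rceil$.

**Definition (Rough density).** A density $p\in C^\alpha(\mathbb T^k)$ is *$b$-rough* if, for every $c_0$, every unit vector $e$ and every $0<r\le1$,
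$$\sup_{|c-c_0|\le r,\ 0<t\le r}|\Delta^m_{te}p(c)|\ge br^\alpha.$$

Thus $p$ is no smoother than $C^\alpha$ at any place or in any direction. This is the typical case.

**Proposition 1.** Among positive densities with the $C^\alpha$ norm, those that are $b$-rough for some $b>0$ form an open dense set.

Let $\mathcal P$ consist of the $b$-rough densities with $p\ge1/B$ and $\|p\|_{C^\alpha}\le B$. The suprema below are over $\mathcal G\times\mathcal P$. The upper bounds hold for all $L,B,b$. The lower bounds hold once $L$, $B$ and $1/b$ exceed constants depending on $d,k,s,\alpha$. The symbol $\approx$ means upper and lower bounds up to constants, after $n$ and $N$ are multiplied by powers of their own logarithms.

**Theorem 1 (No labels).** Consider estimators $\hat G\in\mathcal G$ based on $X_1,\dots,X_N$ alone.

1. If $s>\alpha+1$, then $\inf_{\hat G}\sup\mathbb E\operatorname{err}(\hat G)\approx N^{-1/\theta}$.
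2. If $s\le\alpha+1$, then $\inf_{\hat G}\sup\mathbb E\operatorname{err}(\hat G)\gtrsim1$ for every $N$.

Let $\rho_j$ be the rate of regression in dimension $j$. That is, $\rho_j=n^{-s/j}$ if $\sigma=0$, and $\rho_j=n^{-s/(2s+j)}$ if $\sigma>0$.

**Theorem 2 (Few labels).** For $2\le n\le N$, let $\mathcal R(n,N)=\inf_{\hat{\mathsf Q}}\sup\mathbb E\,\mathcal L(\hat{\mathsf Q})$.

1. If $s>\alpha+1$, then
$$\mathcal R(n,N)\approx N^{-\frac s{2s+d-2}}+\rho_k+\min\{\rho_d,\ N^{-1/\theta}\}.$$
2. If $s\le\alpha+1$, then
$$\mathcal R(n,N)\approx N^{-\frac s{2s+d-2}}+\rho_d.$$

Algorithm 1 attains the upper bounds. The proofs are in the Appendix. The three terms in the first rate are the costs of learning the distribution within each level set, of assigning prompts to level sets, and of locating the level sets.

With noisy labels, supervised learning needs about $\varepsilon^{-2-d/s}$ pairs for accuracy $\varepsilon$. At or below the threshold, unlabeled data do not change this exponent. Above it, about $\varepsilon^{-2-k/s}$ pairs suffice when $N$ is large enough. The gain is abrupt: none of it is available until $N$ reaches about $\varepsilon^{-\theta}$.

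For $d\ge ks$, the exponent simplifies to
$$\theta=\frac ds+2\min\Big\{\alpha,\frac{s-1}{s-\alpha}\Big\}.$$
If also $\alpha\le1-1/s$, the first term of the rate dominates the third. With exact labels, annotating $N^{k/(2s+d-2)}$ samples then gives the same rate as annotating all $N$.

In contrast, if $\alpha>1$ and $(s-\alpha)(2+d/s)<k+2$, then $\theta_2$ determines the rate and $N\ell^{k+2\alpha}\to0$. The texture is then smaller than the noise in its own estimate, but its shifts are still measurable.

## 5 Conclusion

For smooth generators and generic prompt densities, the data marginal replaces the data dimension by the prompt dimension in the label complexity exactly when $s>\alpha+1$. The result is statistical. The estimator knows $k$ and the class parameters, and we make no claim about its running time or about gradient training of diffusion models. The model assumes an invertible generator on a torus. The unlabeled sample size still depends exponentially on $d$, which the lower bounds show to be unavoidable in this model.

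## Appendix A: Properties of rough densities

We use standard Littlewood–Paley estimates. If $f$ is bounded in $C^\alpha$, $t\le1$ and $0\le\gamma\le\alpha<\gamma'$, then
$$\|f-S_tf\|_{C^\gamma}\lesssim t^{\alpha-\gamma},\qquad\|S_tf\|_{C^{\gamma'}}\lesssim t^{\alpha-\gamma'}.\tag{6}$$
A map between tori is *bounded in $C^s$* if its derivative is bounded in $C^{s-1}$.

**Proof of Proposition 1.** Openness follows from $|\Delta^m_{te}f|\lesssim t^\alpha\|f\|_{C^\alpha}$.

For density, fix a smooth $\zeta$ supported in the ball of radius $1/(8m)$, with $\zeta(0)=1$ and $\int\zeta=0$. Fix a large integer $\Lambda$. At level $j\ge1$, partition $\mathbb T^k$ into cubes $Q$ of side $\ell=\Lambda^{-j}$ with centers $c_Q$. Put
$$\zeta_Q(c)=\ell^\alpha\zeta((c-c_Q)/\ell),\qquad f_\xi=\sum_Q\xi_Q\zeta_Q,\qquad\xi_Q\in\{\pm1\},$$
where the sum runs over all levels. Each level has $C^i$ norm $O(\ell^{\alpha-i})$, so $f_\xi$ is bounded in $C^\alpha$.

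Take $Q$ of side $\ell$ and $t=\ell/(4m)$. The level of $Q$ contributes exactly $(-1)^m\xi_Q\ell^\alpha$ to $\Delta^m_{te}f_\xi(c_Q)$. The other levels contribute $O((\Lambda^{-\alpha}+\Lambda^{\alpha-m})\ell^\alpha)$. For large $\Lambda$, therefore,
$$|\Delta^m_{te}f_\xi(c_Q)-(-1)^m\xi_Q\ell^\alpha|\le\ell^\alpha/2.\tag{7}$$

Now fix a positive density $p_0\in C^\alpha$ and a small $\kappa>0$. The functions $e\mapsto\ell^{-\alpha}\Delta^m_{te}p_0(c_Q)$ are equicontinuous. Indeed, by (6), the part $S_{A\ell}p_0$ contributes $O(A^{\alpha-m})$, and the remainder is equicontinuous for each fixed $A$.

Choose a finite net of directions that approximates these functions within $\kappa/4$. Assign its directions periodically to the cubes of each level. Give $(-1)^m\xi_Q$ the sign of $\Delta^m_{te}p_0(c_Q)$ in the direction assigned to $Q$. Every ball of radius $r$ contains cubes of side $\ell\asymp r$ with every assigned direction. For each $e$, (7) shows that one of them satisfies $|\Delta^m_{te}(p_0+\kappa f_\xi)(c_Q)|\ge\kappa\ell^\alpha/4$. Hence $p_0+\kappa f_\xi$ is rough. ∎

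For later use, fix $\kappa$ so that the sup norms of the levels of $\kappa f_\xi$ sum to at most $1/10$. By (7), the density
$$p_\xi=1+\kappa f_\xi$$
lies in $\mathcal P$ for *every* $\xi$, provided that $B$ and $1/b$ are large.

**Lemma 1.** Let $s>\alpha+1$ and $p\in\mathcal P$. Let $\tau:\mathbb T^j\to\mathbb T^k$ be bounded in $C^s$, and let $J$ be bounded in $C^{s-1}$. As $r\to0$, uniformly over $|z-z_0|\le r$ and $|v|\le r$,
$$\Delta_v^m(J\cdot p\circ\tau)(z)=J(z)\,(\Delta^m_{D\tau(z_0)v}p)(\tau(z))+o(r^\alpha).\tag{8}$$
In particular, let $\chi$ be a diffeomorphism of $\mathbb T^k$ with $\chi^{\pm1}$ bounded in $C^s$. Then the density of $\chi^{-1}(C)$ is bounded in $C^\alpha$, bounded below, and $b'$-rough for a uniform $b'>0$.

*Proof.* Choose $\gamma\in(\alpha,\min\{m,s-1\})$ and split $p=S_{Ar}p+f$. By (6), the first part contributes $O(A^{\alpha-\gamma}r^\alpha)$ to each side of (8).

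For fixed $A$, we have $|f|=O(r^\alpha)$, and $f$ changes by $o(r^\alpha)$ over distances $o(r)$. For $i\le m$, we also have $\tau(z+iv)=\tau(z)+iD\tau(z_0)v+o(r)$ and $J(z+iv)=J(z)+o(1)$. So (8) holds for $f$. Let $r\to0$ and then $A\to\infty$.

For the last claim, take $\tau=\chi$ and $J=|\det D\chi|$. The image of an $r$-ball contains a ball of comparable radius, and $|D\chi\,e|\asymp1$. This gives roughness for small $r$. Decreasing $b'$ covers the remaining radii. ∎

## Appendix B: Proof of the upper bound in Theorem 1

### B.1 Coordinates

**Lemma 2.** Let $s>1$ and $\operatorname{err}(\hat G)\le\delta\le\delta_0$. Then $\chi(c)=\varphi(\hat G(c,0))$ is a diffeomorphism with $\chi^{\pm1}$ bounded in $C^s$, and $\|\varphi-\chi\circ\hat\varphi\|_\infty\le\delta$. Moreover, $\chi^{-1}(\varphi(\hat G(z)))=c+w(z)$, where
$$w(c,0)=0,\qquad\|w\|_\infty\lesssim\delta,\qquad\|w\|_{C^s}\lesssim1,\qquad\|\nabla w\|_\infty\lesssim\delta^{1-1/s}.$$

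*Proof.* Put $\tau=\varphi\circ\hat G$. The difference $\tau(c,u)-\chi(c)$ lifts to an $\mathbb R^k$-valued function of size at most $\delta$ that is bounded in $C^s$. Interpolation gives $\|\partial_u\tau\|_\infty\lesssim\delta^{1-1/s}$.

The least singular value of $D\tau$ is bounded below, so the same holds for $\partial_c\tau$. Thus $\chi$ is a covering map. The map $\tau$ is surjective on fundamental groups and homotopic to $(c,u)\mapsto\chi(c)$, so the covering has one sheet. The remaining bounds follow from the inverse function theorem and interpolation. ∎

Assume $s>\alpha+1$ for the rest of this appendix. Let $g$ be the density of $\chi^{-1}(C)$, which is rough by Lemma 1.

The variable $Z^*=Z+(w(Z),0)$ is a $C^s$ diffeomorphic image of $(C,U)$ with first component $\chi^{-1}(C)$. Its density is therefore $g(c)I(z)$, with $\int I\,du=1$. Changing variables, $Z$ has density
$$q(z)=g(c+w(z))J(z),\qquad J(z)=I(c+w(z),u)\det(\mathrm{Id}+\partial_cw(z)).$$
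Both $I$ and $J$ are bounded in $C^{s-1}$ and bounded below, and $\|J-I\|_\infty\lesssim\delta^{1-1/s}$.

### B.2 Linearization

As $\delta\to0$, our scales satisfy
$$\delta=o(\ell),\qquad\ell^{s-1}=o(\delta\ell^{\alpha-1}),\qquad\ell/h\le\delta^{1/(s-\alpha)-1/s}.\tag{9}$$
Fix an integer $M\ge2\lceil s\rceil$ with $(\ell/h)^M\le\ell^s$. Define $\operatorname{osc}(f)=\sup_{|v|\le\ell}\|\Delta_v^Mf\|_\infty$, with shifts in $c$ only. For $\gamma\le s$ we have $\operatorname{osc}(f)\lesssim\ell^\gamma\|f\|_{C^\gamma}$.

The operator $K$ is bounded on every $L^r$ and annihilates frequencies below $1/(A\ell)$. Jackson's inequality thus gives $\|Kf\|_r\lesssim\sup_{|v|\le\ell}\|\Delta^{4M}_vf\|_r$. In the Leibniz expansion of $\Delta_v^{4M}$ for at most four factors, some factor receives at least $M$ differences. Hence, for $j\le3$ uniformly bounded factors and $r\in\{1,2\}$,
$$\|K(\omega f_1\cdots f_j)\|_r\lesssim\|\omega\|_r\Big(\ell^s+\sum_i\operatorname{osc}(f_i)\prod_{i'\ne i}\|f_{i'}\|_\infty\Big).\tag{10}$$
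Only values on the doubled window $\{|z-z_0|\le2h\}$ enter the right side. Without $\omega$, the same bound holds globally for $r=\infty$.

Let $q_C=\int q\,du$, and define
$$y=Kq_C,\qquad W=K\nabla y,\qquad\Gamma=\int\bar\omega\nabla y\nabla y^\top dc,\qquad T_0=\int\bar\omega gW\,dc.$$
Both $\Gamma$ and $T_0$ depend on $z_0$ only through $c_0$.

**Lemma 3.**

1. $\|\nabla y-\nabla Kg\|_\infty=o(\ell^{\alpha-1})$, and the eigenvalues of $\Gamma$ are of order $\ell^{2\alpha-2}$.
2. Let $\hat J$ be a polynomial of degree at most $\lfloor s-1\rfloor$ with $|\hat J-J|=o(\delta/\ell)$ on the doubled window. Then
$$\int\frac{q\,\omega W}{\hat J}\,dz=T_0+\Gamma w(z_0)+o(\delta\ell^{2\alpha-2}).$$

*Proof.* Split $g=g_{\rm lo}+g_{\rm hi}$ with $g_{\rm lo}=S_\ell g$. For a constant vector $w_0=O(\delta)$, put $E=w-w_0$. Then
$$g_{\rm lo}(c+w)-g_{\rm lo}(c+w_0)=\int_0^1E\cdot\nabla g_{\rm lo}(c+w_0+tE)\,dt.$$
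If $\alpha<1$, the gradient is $O(\ell^{\alpha-1})$. If $\alpha>1$, the gradient factor is bounded in $C^{\alpha-1}$ and $E$ is bounded in $C^s$, so the Leibniz rule applies. In both cases,
$$\operatorname{osc}\big(g_{\rm lo}(c+w)-g_{\rm lo}(c+w_0)\big)\lesssim\ell^{\alpha-1}\sup|E|+\ell^s.\tag{11}$$
This holds globally, and also with both sides restricted to the doubled window.

*Part 1.* We have
$$q_C-g=\int\big[J\,(g(c+w)-g(c))+(J-I)g\big]\,du.$$
By (6), $|g_{\rm hi}(c+w)-g_{\rm hi}(c)|\lesssim\ell^\alpha(\delta/\ell)^{\min\{\alpha,1\}}=o(\ell^\alpha)$. Apply (10) to the other terms, using (11) with $w_0=0$. This gives $\|y-Kg\|_\infty=o(\ell^\alpha)$. Bernstein's inequality for trigonometric polynomials yields the gradient claim. Since $\|Kg\|_\infty\lesssim\ell^\alpha$, it also yields
$$\|\nabla y\|_\infty+\|W\|_\infty\lesssim\ell^{\alpha-1},\qquad\|\nabla W\|_\infty+\|\nabla^2Kg\|_\infty\lesssim\ell^{\alpha-2}.$$

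For $t\le\ell$, (6) gives $|\Delta^m_{te}(g-Kg)|\lesssim(A^{-\alpha}+A^{\alpha-m})\ell^\alpha$, with a constant independent of $A$. Fix $A$ so that this is at most $b'\ell^\alpha/2$. By roughness and the mean value theorem, every ball of radius $(m+1)\ell$ contains a point where $|\partial_eKg|\gtrsim\ell^{\alpha-1}$. The Hessian bound extends this to a ball of radius comparable to $\ell$. Since $\bar\omega\gtrsim h^{-k}$ on $\{|c-c_0|\le h/2\}$, we get $e^\top\Gamma e\gtrsim\ell^{2\alpha-2}$.

*Part 2.* Because $K$ is self-adjoint, $|\int fW|\lesssim\ell^{\alpha-1}\|Kf\|_1$. We simplify the integral in three steps.

First, replace $J/\hat J$ by one. We have $\operatorname{osc}(J-\hat J)\lesssim\ell^{s-1}$ and $\operatorname{osc}(g(c+w))\lesssim\ell^\alpha$. The polynomial $\hat J$ is bounded above and below on the doubled window, so $\operatorname{osc}(1/\hat J)\lesssim(\ell/h)^M$. By (9) and (10),
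$$\big\|K\big(\omega\,(J-\hat J)\,\hat J^{-1}g(c+w)\big)\big\|_1\lesssim\ell^{s-1}+o(\delta/\ell)\,\ell^\alpha=o(\delta\ell^{\alpha-1}).$$

Second, replace $w$ by $w_0=w(z_0)$. On the doubled window, $|E|\lesssim h\delta^{1-1/s}=\delta/\lambda$. By (10) and (11), the error due to $g_{\rm lo}$ is $o(\delta\ell^{2\alpha-2})$. For $g_{\rm hi}$, fix $u$, let $\iota$ be the inverse of $c\mapsto c+E(c,u)$, and put $f=\omega W$. Changing variables, the error is
$$\iint g_{\rm hi}(c+w_0)\big[f(\iota(c),u)\det D\iota(c)-f(c,u)\big]\,dc\,du.$$
The bracket is supported on a set of volume $O(h^d)$. Its size is $O\big(h^{-d}\ell^{\alpha-1}(\delta/(\lambda\ell)+\delta^{1-1/s})\big)$. Since $|g_{\rm hi}|\lesssim\ell^\alpha$, this error is also $o(\delta\ell^{2\alpha-2})$.

Third, put $g_1=g(\cdot+w_0)-g$. What remains is $T_0+\int K(\bar\omega g_1)\nabla y\,dc$. Write $K$ as convolution on $\mathbb R^k$ with a Schwartz kernel $K_\ell$ of scale $\ell$. Inside the convolution, Taylor expand $\bar\omega(c-v)$ to degree $M-1$.

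The remainder contributes $O((\ell/h)^M)$ in $L^1$. For a multi-index $j\ne0$, the kernel $v^jK_\ell(v)$ has spectrum in the same annulus as $K_\ell$. Its convolution with $g$ thus has gradient $O(\ell^{|j|+\alpha-1})$, and the corresponding term is $O((\ell/h)^{|j|}\delta\ell^{\alpha-1})$ in $L^1$. Therefore $K(\bar\omega g_1)=\bar\omega Kg_1+o(\delta\ell^{\alpha-1})$ in $L^1$. Finally,
$$Kg_1=\nabla Kg\cdot w_0+O(\delta^2\ell^{\alpha-2})=\nabla y\cdot w_0+o(\delta\ell^{\alpha-1}).\qquad∎$$

### B.3 Sampling error

**Lemma 4.** For each $z_0$, the estimate (4) satisfies $|\hat w(z_0)-w(z_0)|=o(\delta)$ with probability $1-o(1)$.

*Proof.* Consider first $\hat J$. With $Z^*$ in place of $Z$, its two averages have means $\int\omega PP^\top g$ and $\int\omega PgI$. The first is uniformly positive definite. Solving the system with these means gives the Taylor polynomial of $I$, up to $O(h^{s-1})$.

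Replacing $Z^*$ by $Z$ changes the means by $O(\delta/h)$, and the variances are $O(1/(N_\delta h^d))$. Also, $h^{s-1}$ and $\|J-I\|_\infty$ are $O(\delta/h)$. By (3), (9) and Chebyshev's inequality, $\hat J$ satisfies the hypothesis of Lemma 3 with probability $1-o(1)$. Condition on such a $\hat J$.

The average of a kernel $H(Z,Z')$ over two independent blocks has variance at most
$$\frac{\mathbb E|\mathbb E[H\mid Z]|^2+\mathbb E|\mathbb E[H\mid Z']|^2}{N_\delta}+\frac{\mathbb E|H|^2}{N_\delta^2}.$$
For $\hat T$, the mean is the integral in Lemma 3. The two conditional means are $\omega W/\hat J$ and $-\nabla K^2\int(q\omega/\hat J)\,du$. Both have $L^2$ norm $O(h^{-d/2}\ell^{\alpha-1})$. For the second, use (10) and the fact that $q$ is bounded in $C^\alpha$. The kernel of $\nabla K^2$ has squared $L^2$ norm $O(\ell^{-k-2})$. Thus, by (3),
$$\operatorname{Var}\hat T\lesssim h^{-d}\Big(\frac{\ell^{2\alpha-2}}{N_\delta}+\frac{\ell^{-k-2}}{N_\delta^2}\Big)=o(\delta^2\ell^{4\alpha-4}).$$

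The matrix $\hat\Gamma$ has mean $\Gamma$. The conditional means of its entries have the form $-\partial_iK(\bar\omega\,\partial_jy)$, with $L^2$ norm $O(h^{-k/2}\ell^{\alpha-2})$. Up to sign, the kernel of an entry is that of the operator $\partial_iK\,\bar\omega\,\partial_jK$, whose Hilbert–Schmidt norm is $O(\ell^{-1}\cdot h^{-k/2}\ell^{-k/2-1})$. So $\operatorname{Var}\hat\Gamma$ is at most $\ell^{-2}$ times the previous bound, and is $o(\ell^{4\alpha-4})$.

Apply Chebyshev's inequality and Lemma 3 at $(c_0,u_0)$ and $(c_0,0)$. The term $T_0$ cancels, and $w(c_0,0)=0$. ∎

### B.4 Initialization and iteration

Suppose that $(G,p)$ and $(G',p')$ have the same marginal. With $\tau=\varphi\circ G'$, we have $p'(c)=J_0(z)\,p(\tau(z))$ for a positive $J_0\in C^{s-1}$. All differences of the left side in a $u$-direction $e$ vanish.

Since $\tau$ is a submersion, it maps each small $r$-ball onto a set containing a ball of comparable radius. If $D\tau(z_0)e\ne0$, then (8) contradicts the roughness of $p$. Hence $\partial_u\tau=0$ and $\operatorname{err}(G')=0$.

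The set $\mathcal G\times\mathcal P$ is compact in $C^1\times C^0$, and both the marginal and $\operatorname{err}$ are continuous. So there is $\eta>0$ such that marginals within $\eta$ in $W_1$ force $\operatorname{err}\le\delta_0$. Step 1 therefore succeeds except with probability exponentially small in $N$.

In a round of Step 2, Lemma 4, Hoeffding's inequality and a union bound give $|\hat w-w|=o(\delta)$ on the whole grid. The failure probability can be made smaller than any fixed power of $1/N$. The pair $(G,\chi^{-1})$ is feasible and has objective $o(\delta)$. Since all the maps are Lipschitz and the mesh is $\delta^2$, the minimizer satisfies
$$\|\chi'\circ\varphi'-\chi^{-1}\circ\varphi\|_\infty=o(\delta).$$
Consequently $\operatorname{err}(G')=o(\delta)$, which is at most $\delta/2$ when $\delta_0$ is small.

The round uses $\delta^{-\theta}\lambda^{O(1)}\log N$ samples. Summing over rounds, the algorithm reaches $\delta\lesssim(\log^{O(1)}N/N)^{1/\theta}$. Since $\operatorname{err}$ is bounded, the failure events are negligible in expectation. ∎

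## Appendix C: Proof of the upper bounds in Theorem 2

**Step 3.** We use the standard analysis of local polynomial regression (Stone 1982; Tsybakov 2009, Section 1.6). Take an i.i.d. design on $\mathbb T^j$ with density bounded above and below, and a bandwidth $r$ exceeding a large multiple of $(\log n/n)^{1/j}$. With probability $1-n^{-a}$, for any fixed $a$, the weights reproduce polynomials of degree $\lfloor s\rfloor$, have bounded $\ell^1$ norm, and have $\ell^2$ norm $O((nr^j)^{-1/2})$.

Suppose the conditional means of the responses are within $\delta$ of a function bounded in $C^s$. The sup-norm error is then $O(\delta+r^s)$. Bounded independent noise adds $O(\sqrt{\log n/(nr^j)})$.

View each coordinate of $Y$ as a point on the unit circle. Its conditional mean given $X$ is a fixed positive multiple of the point representing that coordinate of $\varphi(X)$. We regress and project back to the circle.

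Up to logarithms, regression on $X$ has error $\rho_d$. By Lemma 2, regression on $\hat\varphi(X)$ has error $\rho_k+\operatorname{err}(\hat G)$. Here the reserved pairs are independent of $\hat G$, and $\hat\varphi(X)$ has a density bounded above and below. Since
$$\min\{\rho_d,\rho_k+N^{-1/\theta}\}\asymp\rho_k+\min\{\rho_d,N^{-1/\theta}\},$$
it remains to prove the following.

**Lemma 5.** The minimizer of (5) satisfies $\mathbb E\mathcal L\lesssim\mathbb E\|\tilde\varphi-\varphi\|_\infty+t^s\sqrt{\log N}$.

*Proof.* Normalize $f(0)=0$. Consider the functions $x\mapsto S_tf(x)$ and $c\mapsto\int S_tf(G'(c,u))\,du$, over 1-Lipschitz $f$ and $G'\in\mathcal G$. Let $V$ be the largest deviation of their empirical means, at the $X_i$ and the true $C_i$ respectively, from their expectations.

These functions $v$ are uniformly Lipschitz. They have a sup-norm $t^s$-net of logarithmic size $O(t^{-d}\log N)$, by a dimension count for $S_tf$ and the entropy bound for Hölder balls.

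Split $v=S_tv+(v-S_tv)$. By Cauchy–Schwarz in Fourier space, the first part contributes at most a constant times
$$\Big(\frac1N\sum_{j\in\mathbb Z^d,\ 0<|j|\le2/t}|j|^{-2}\Big)^{1/2}$$
to $\mathbb EV$. The second part is $O(t)$ in sup norm, so Hoeffding's inequality on the net bounds its contribution by $O(t\sqrt{t^{-d}\log N/N}+t^s)$. Hence $\mathbb EV\lesssim t^s\sqrt{\log N}$.

Put $\eta=\|\tilde\varphi-\varphi\|_\infty+V+t^s$. We may assume that $\eta$ is small, since the loss is bounded. The true $G$ has objective $O(\eta)$. With $\mu$ and $\mu'$ the laws of $G(C,U)$ and $G'(C,U)$, the minimizer thus satisfies
$$\|\varphi'-\varphi\|_\infty\lesssim\eta,\qquad\sup_{\operatorname{Lip}(f)\le1}\Big|\int S_tf\,d(\mu-\mu')\Big|\lesssim\eta.$$

Replace the first $k$ coordinates of $(G')^{-1}$ by $\varphi$. By interpolation this is a small $C^1$ perturbation. It therefore defines a diffeomorphism $G''$, bounded in $C^s$ together with its inverse, with $\|G''-G'\|_\infty\lesssim\eta$. The law $\mu''$ of $G''(C,U)$ satisfies the displayed bound for $\mu'$ as well. The density of $\mu-\mu''$ is $\bar gH$, where $\bar g=p\circ\varphi$ and $H$ is bounded in $C^{s-1}$.

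We have $S_tS_{2t}=S_{2t}$, and $S_{2t}$ maps functions bounded by one to $O(1/t)$-Lipschitz functions. So $\|S_{2t}(\bar gH)\|_1\lesssim\eta/t$. On the other hand, the Hölder bounds on $\bar g$ and $H$ give
$$\|S_{2t}(\bar gH)-\bar gH\|_1\lesssim t^{\min\{\alpha,1\}}\|H\|_1+t^{s-1}.$$
Since $\bar g\ge1/B$ and $t$ is small, $\|H\|_1\lesssim\eta/t$.

For 1-Lipschitz $f$ we have $\|f-S_tf\|_\infty\lesssim t$, so $W_1(\mu,\mu'')\lesssim\eta$. The joint laws for $G$ and $G''$ both lie on the graph of $\varphi$, so they are also within $O(\eta)$. Passing back from $G''$ to $G'$ costs $O(\eta)$. ∎

## Appendix D: Proof of the lower bounds

### D.1 Reductions

We use Assouad's lemma in the following form (Tsybakov 2009, Section 2.7). Suppose that laws indexed by bit vectors $a$ are within total variation $1/2$ whenever the indices differ in one bit. Then, for uniform $a$, every estimator gets at least a quarter of the bits wrong in expectation. The laws may be mixtures.

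*From generators to attributes.* For any two models and any kernel $\mathsf Q$, the two losses satisfy
$$\int|\varphi-\varphi'|\,dx\lesssim\mathcal L(\mathsf Q)+\mathcal L'(\mathsf Q).\tag{12}$$
Indeed, $|c-\varphi(x)|$ is Lipschitz and vanishes under the first model, so its mean under $p\otimes\mathsf Q$ is $O(\mathcal L)$. The same holds with primes, and $p\asymp p'$. Hence $\mathbb E|\varphi(\hat X)-\varphi'(\hat X)|\lesssim\mathcal L+\mathcal L'$. Replacing $\hat X$ by $X$ costs $O(\mathcal L)$, and the density of $X$ is bounded below.

Now suppose that $\int|\varphi_a-\varphi_{a'}|\gtrsim h^s$ times the fraction of differing bits. Decode $a$ by minimizing the loss of $\hat{\mathsf Q}$ over the family, including any nuisance parameters. By (12), Assouad's condition gives $\mathcal R\gtrsim h^s$.

*The effect of labels.* Suppose two attribute maps differ by $O(h^s)$, and only on a set of volume $O(h^j)$. Generating the labels with one map in place of the other changes the law in total variation by $O(nh^j)$ if $\sigma=0$. If $\sigma>0$, Pinsker's inequality gives $O(\sqrt{nh^{j+2s}})$. Both are at most $1/4$ when $h^s$ is at most a small multiple of $\rho_j$. It then suffices to bound by $1/4$ the distance between the laws of $X_1,\dots,X_N$.

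Below, $1/h$ is a large integer and $\delta=\kappa_0h^s$ for a small constant $\kappa_0$. The cells $R$ are the cubes of side $h$, with centers $x_R$. We write $p_+$ for $p_\xi$ with all signs positive.

### D.2 Mixtures with an unknown sign

Let $\operatorname{Poi}(\nu)$ be the law of a Poisson process with integrable intensity $\nu$, and let $\mathsf H$ be the Hellinger distance.

**Lemma 6.** Let $|f|,|f'|\le\nu/2$. Put $\|f\|^2=\int f^2/\nu$ and $\mathsf M_f=\frac12\operatorname{Poi}(\nu+f)+\frac12\operatorname{Poi}(\nu-f)$. Then
$$\mathsf H^2(\mathsf M_f,\mathsf M_{f'})\lesssim\|f-f'\|^2\min\{1,\|f\|^2+\|f'\|^2\}.$$

*Proof.* Convexity and $\mathsf H^2(\operatorname{Poi}(\nu_1),\operatorname{Poi}(\nu_2))\le\int(\sqrt{\nu_1}-\sqrt{\nu_2})^2$ give the bound $O(\|f-f'\|^2)$. So assume $\|f\|^2+\|f'\|^2\le1$.

Use $\operatorname{Poi}(\nu_0)$, with $\nu_0=\sqrt{\nu^2-f^2}$, as the reference law. The geometric mean of the two component densities of $\mathsf M_f$ is $\exp\int(\nu_0-\nu)\ge\exp(-\|f\|^2)\ge1/\mathrm e$. The density of $\mathsf M_f$ is therefore at least $1/\mathrm e$. So $\mathsf H$ is at most a constant times the $L^2$ distance between the two mixture densities.

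Let $\mathcal E(v)$ be the density of $\operatorname{Poi}((1+v)\nu_0)$. The Poisson product formula gives
$$\langle\mathcal E(v),\mathcal E(v')\rangle=\exp\langle v,v'\rangle_{L^2(\nu_0)}.$$
Thus $\mathcal E$ is isometric to the map $v\mapsto\bigoplus_jv^{\otimes j}/\sqrt{j!}$, whose second derivative is bounded on bounded sets.

The function $v_0=\nu/\nu_0-1$ is bounded in $L^2(\nu_0)$. The even map $v\mapsto\mathcal E(v_0+v)+\mathcal E(v_0-v)$ therefore has derivative $O(\|v\|_{L^2(\nu_0)})$. Integrate it along the segment from $f/\nu_0$ to $f'/\nu_0$. ∎

### D.3 Locating the level sets when $s>\alpha+1$

Put $\ell_0=h^{s/(s-\alpha)}$. In $p_\xi$, fix $\xi_Q=1$ on the levels of side at least $\ell_0$, and let $\bar p$ be the density formed from these levels alone. Draw all finer signs independently and uniformly.

Choose a smooth divergence-free field $v_0$, compactly supported in $(-\frac12,\frac12)^d$, with nonzero $c$-component. Let $F_a$ be the time-one flow of
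$$v_a(x)=\frac\delta{\bar p(c)}\sum_Ra_R\,v_0\Big(\frac{x-x_R}h\Big),\qquad x=(c,u).$$
Since $\|1/\bar p\|_{C^s}\lesssim\ell_0^{\alpha-s}=h^{-s}$, the product inequality for Hölder norms gives $\|v_a\|_{C^s}\lesssim\kappa_0$. Hence $G_a=F_a^{-1}\in\mathcal G$.

The flow preserves each cell and the measure $\bar p(c)\,dx$, and it moves points by $O(\delta)$. On an active cell, $F_a-\mathrm{id}=v_a+O(\kappa_0\delta)$. This gives the separation required in Section D.1.

Consider two indices that differ only at the cell $R$. Applying the common flow on the other cells to the data reduces the comparison to the densities
$$\bar p+\kappa\sum_{Q\ \rm fine}\xi_Q\zeta_Q\qquad\text{and}\qquad\bar p+\kappa\sum_{Q\ \rm fine}\xi_Q\zeta_Q',\qquad\zeta_Q'=\bar p\cdot\big((\zeta_Q/\bar p)\circ F\big).$$
Here $F$ is the flow in $R$ alone, and functions of $c$ are viewed as functions on $\mathbb T^d$.

Replace the sample size by a Poisson variable of mean $2N$. It is at least $N$ with probability at least $1/2$, so the original total variation is at most twice the new one. We change $\zeta_Q$ into $\zeta_Q'$ one level at a time. By convexity of $\mathsf H^2$, we may condition at each step on the signs of all other levels. These levels, together with $\bar p$, supply a background intensity $\nu\asymp N$. The choice of $\kappa$ ensures the hypothesis of Lemma 6.

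*Levels with $\ell\ge A_0\delta$, for a large constant $A_0$.* Both $\zeta_Q$ and $\zeta_Q'$ are supported in the tube $Q\times\mathbb T^{d-k}$. Different tubes are independent under both mixtures. Apply Lemma 6 in each tube, with $f=2N\kappa\zeta_Q$ and $f'=2N\kappa\zeta_Q'$.

We have $\|f\|^2+\|f'\|^2\lesssim N\ell^{k+2\alpha}$. The function $\zeta_Q/\bar p$ is $O(\ell^{\alpha-1})$-Lipschitz, and $F$ is the identity outside $R$. Therefore
$$\sum_Q\|f-f'\|^2\lesssim Nh^d\delta^2\ell^{2\alpha-2}.$$
By subadditivity over tubes, the squared Hellinger distance for this level is at most a constant times (1).

*Levels with $\ell<A_0\delta$.* Pass through the intermediate functions $\zeta_Q\mathbf 1_{R^c}=\zeta_Q'\mathbf 1_{R^c}$. Use the tubes $Q\times\mathbb T^{d-k}$ for the first comparison, and their preimages under $F$ for the second. Each comparison has
$$\mathsf H^2\lesssim Nh^d\ell^{2\alpha}\min\{1,N\ell^{k+2\alpha}\}.$$
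The square roots sum geometrically, to at most a constant times the square root of (1) at $\ell=\delta$. The intensities converge uniformly as the level increases, so the successive replacements converge to the second mixture.

*Summation.* At $\ell\asymp\delta^\beta$, the quantity (1) is of order
$$\min\big\{N\delta^{\theta_1(\beta)},\ (N\delta^{\theta_2(\beta)})^2\big\}.$$
By (2), this is $O(N\delta^\theta)$ for all $\beta\in[1/(s-\alpha),1]$ whenever $N\delta^\theta\le1$. There are $O(\log(1/\delta))$ levels of the first kind. The total Hellinger distance is thus $O(\log(1/\delta)\sqrt{N\delta^\theta})$.

Take $h^s$ to be a small multiple of $\min\{\rho_d,(N\log^2N)^{-1/\theta}\}$. Assouad's condition holds, which proves the third term of Theorem 2(1).

For Theorem 1(1), take $h^s$ to be a small multiple of $(N\log^2N)^{-1/\theta}$. Compare $\varphi_0(c,u)=c$ with the map $\varphi_1$ that has one active cell. If $\hat G$ has error at most $\delta'\le\delta_0$ for both, Lemma 2 shows that $\varphi_0(x)=\varphi_0(x')$ implies $|\varphi_1(x)-\varphi_1(x')|\lesssim\delta'$. Choose $x$ in the cell with $|\varphi_1(x)-c|\gtrsim\delta$, and $x'$ outside it with the same $c$. Then $\delta'\gtrsim\delta$. The two mixtures are within total variation $1/4$, so the expected error is $\gtrsim\delta$ under one of them.

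### D.4 Locating the level sets when $s\le\alpha+1$

We use the theorem of Dacorogna and Moser (1990). If $f\in C^\alpha$ is positive with mean one on a closed ball, and $\alpha$ is not an integer, then some diffeomorphism $\Psi_0$ of the ball has $\Psi_0^{\pm1}\in C^{\alpha+1}$ and $\det D\Psi_0=f$. In dimension one, this follows by integration.

Apply it to a multiple of $p_+$ on a ball $\Omega\subset\mathbb T^k$, and set $\Psi(c,u)=(\Psi_0(c),u)$. Let $\Phi_a$ be the flow of Section D.3 with $\bar p=1$, using only the cells in the interior of $\Omega\times\mathbb T^{d-k}$. Put $G_a^{-1}=\Psi^{-1}\circ\Phi_a\circ\Psi$, extended by the identity.

Because $s\le\alpha+1$, these maps lie in $\mathcal G$ for large $L$. They preserve $p_+(c)\,dx$ exactly, so all the models $(G_a,p_+)$ have the same marginal. The separation is retained because $\Psi_0$ is bi-Lipschitz. Taking $h^s$ to be a small multiple of $\rho_d$ gives $\mathcal R\gtrsim\rho_d$. The two-point argument above, with $h$ constant, proves Theorem 1(2).

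### D.5 The remaining terms

*The term $\rho_k$, for $s>\alpha+1$.* Use cells in $\mathbb T^k$, a nonzero smooth bump $\psi$ compactly supported in the open unit cube centered at zero, and the first coordinate vector $e_1$. Set
$$\chi_a(c)=c+\delta\sum_Ra_R\,\psi((c-x_R)/h)\,e_1,\qquad G_a^{-1}(c,u)=(\chi_a(c),u).$$
Let the prompt density be the image of $p_+$ under $\chi_a$. By Lemma 1, it belongs to $\mathcal P$ when $B$ and $1/b$ are large. The density of $X$ is always $p_+(c)$. Section D.1 with $j=k$ gives $\mathcal R\gtrsim\rho_k$.

*The term $N^{-s/(2s+d-2)}$.* Fix $p=p_+$, and take cells and a bump $\psi$ in dimension $d$. Let $G_a^{-1}$ add $\delta\sum_Ra_R\psi((x-x_R)/h)$ to the last coordinate. Then $\varphi_a(c,u)=c$ for all $a$, so the labels carry no further information. The density of $X$ is
$$\mu_a(x)=p_+(c)\Big(1+\frac\delta h\sum_Ra_R\,(\partial_d\psi)\Big(\frac{x-x_R}h\Big)\Big).$$
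For neighboring indices, the squared Hellinger distance between the $N$-sample laws is $O(Nh^{2s+d-2})$.

The test function $h\sum_R(a_R-a_R')(\partial_d\psi)((x-x_R)/h)$ is uniformly Lipschitz. It shows that $W_1(\mu_a,\mu_{a'})\gtrsim\delta$ times the fraction of differing bits. Since $p$ is fixed, the triangle inequality bounds this distance by the sum of the two losses. Assouad's lemma, with $h$ a small multiple of $N^{-1/(2s+d-2)}$, gives the last term and completes the proof of Theorem 2. ∎
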